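# Sharp Worst-Case Mixing Rates and Hypercontractivity for Functional Autoregressive Models with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A spatial field recorded at successive times is a time series of functions, and forecasting it amounts to learning an operator from one dependent trajectory. Let $D=[0,1]^d$ and $\mathcal H=L^2(D)$. We study the nonlinear functional autoregressive (NFAR) model

$$X_{t+1}=\Psi_0(X_t)+\xi_t,\qquad t\in\mathbb N, \tag{1.1}$$

where $\Psi_0:\mathcal H\to\mathcal H$ is Borel and the $\xi_t$ are independent centered Gaussian elements with covariance operator $\mathcal Q$.

Error bounds for estimators of $\Psi_0$ usually rest on a mixing property. Suzuki and Terada [13, Theorem 3.1] (see also [14]) proved that $\beta(j)\le C_1e^{-C_2j}$, with unspecified constants, when $\mathcal Q$ has dense range and

$$\Psi_0=\mathcal Q\circ m_0,\qquad \|m_0(x)\|\le c_1\|x\|+c_2,\qquad c_1\|\mathcal Q\|_{\rm op}<1. \tag{1.2}$$

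Following Kurisu, Fukami, and Koike (2025) [8], they deduced an oracle inequality whose remainder carries an extra factor $\log T$, where $T$ is the sample size.

This leaves open how fast the process mixes, and in how strong a sense. For non-reversible chains, geometric ergodicity does not even imply a spectral gap in $L^2$ [7]. Explicit total variation rates for Euclidean autoregressions are known under Lipschitz-type conditions on the map [3, 4]. Hypercontractivity and spectral gaps are known for linear Gaussian models [9, 10], and the hypercontractivity criterion of Wang (2017) [15] covers nonlinear models that admit a contracting coupling. Condition (1.2) provides neither continuity nor contraction.

We answer both questions under a growth condition weaker than (1.2): $\Psi_0$ grows with slope less than one in $\mathcal H$, and at most linearly in the Cameron–Martin norm of the noise. We show that the stationary process is hypercontractive, exponentially $\rho$-mixing, and exponentially mixing in every $L^p$ with $p<\infty$. The case $p=1$ is $\beta$-mixing. We also find the first lag at which hypercontractivity holds throughout the class, when $\mathcal Q$ has infinite rank.

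On a subclass that still contains (1.2), we determine the worst-case mixing exponent up to a constant factor. For (1.2), with $\kappa=c_1\|\mathcal Q\|_{\rm op}$ and $s=c_2\|\mathcal Q\|_{\rm op}^{1/2}$, it is

$$C_2\asymp\frac1{1+s}\exp\left(-\frac{1+\kappa}{1-\kappa}\,\frac{s^2}2\right),$$

where the implied constants depend only on $\kappa$ and $\operatorname{tr}\mathcal Q/\|\mathcal Q\|_{\rm op}$. As an application, we remove the extra $\log T$ from the oracle inequality and from the neural network rate of [13], for stationary models that satisfy our growth condition.

## 2 Notation and assumption

We write $\|\cdot\|$ for the norm of $\mathcal H$. The operator $\mathcal Q$ is nonzero and of trace class, and it may have a kernel. Put $\sigma^2:=\|\mathcal Q\|_{\rm op}$ and $\tau^2:=\operatorname{tr}\mathcal Q$. The Cameron–Martin norm is $|h|_{\mathcal Q}:=\inf\{\|g\|:\mathcal Q^{1/2}g=h\}$, with $\inf\emptyset=\infty$. It satisfies $\|h\|\le\sigma|h|_{\mathcal Q}$. The total variation distance is $\|\mu-\nu\|_{\rm TV}:=\sup_A|\mu(A)-\nu(A)|$.

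Let $P$ be the transition kernel of (1.1). Given an invariant law $\pi$, let $\Pi f:=\int f\,d\pi$. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$ and $\|\cdot\|_{p\to q}$ for the associated operator norms. For the stationary process, set

$$\beta(j):=\int\|P^j(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx),\qquad \rho(j):=\|P^j-\Pi\|_{2\to2},\qquad \beta_p(j):=\|k_j-1\|_{L^p(\pi\otimes\pi)},$$

where $k_j(x,\cdot)$ is the density of $P^j(x,\cdot)$ with respect to $\pi$. This density exists in every model considered below, and $\beta_1=2\beta$. By the Markov property, $\beta$ and $\rho$ are the usual mixing coefficients between the whole past and the whole future [2]. In particular, $\rho(j)$ is the maximal correlation at lag $j$.

## 3 Main results

Two assumptions are used for all of our upper bounds.

**Assumption 3.1.** The $\xi_t$ are i.i.d. with law $\gamma=N(0,\mathcal Q)$ and are independent of the initial state.

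**Assumption 3.2.** There are $\kappa\in(0,1)$, $b\ge0$ and $\Lambda\ge1$ such that, for all $x\in\mathcal H$,

$$\|\Psi_0(x)\|\le\kappa\|x\|+b,\qquad \sigma|\Psi_0(x)|_{\mathcal Q}\le\Lambda(\kappa\|x\|+b). \tag{3.1}$$

Since $|\mathcal Qg|_{\mathcal Q}\le\sigma\|g\|$, condition (1.2) implies Assumption 3.2 with $\Lambda=1$, $\kappa=c_1\sigma^2$ and $b=c_2\sigma^2$.

### 3.1 Exponential mixing and hypercontractivity

Define

$$\Gamma(\kappa,s):=\frac1{1+s}\exp\left(-\frac{1+\kappa}{1-\kappa}\,\frac{s^2}2\right).$$

**Theorem 3.1 (Exponential mixing in every $L^p$).** Under Assumptions 3.1 and 3.2, $P$ has a unique invariant law $\pi$. There are constants $C_1,C_2>0$ and $r\ge1$, depending only on $(\kappa,\Lambda,b/\sigma,\tau/\sigma)$, with the following properties.

(i) For all $j\ge0$, $x\in\mathcal H$ and $p\in[1,\infty)$,

$$\|P^j(x,\cdot)-\pi\|_{\rm TV}\le C_1(1+\|x\|/\sigma)e^{-C_2j},$$

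$$\beta(j)+\rho(j)+\beta_p\big(j+\lceil C_1\log(2p)\rceil\big)\le C_1e^{-C_2j}.$$

(ii) If $\Lambda=1$, one can take $C_2=c\,\Gamma(\kappa,b/\sigma)$, where $c>0$ depends only on $\kappa$ and $\tau/\sigma$.

(iii) If $n\ge1$ and $\Lambda^2\kappa^{2n}<1-\kappa^2$, then $\rho(n)<1$, and $\|P^n\|_{2\to q}=1$ for some $q>2$ that may depend on $\Psi_0$.

(iv) For the stationary process, every $T$, and all nonnegative Borel functions $f_1,\dots,f_T$,

$$\mathbb E\prod_{t=1}^Tf_t(X_t)\le\prod_{t=1}^T\|f_t\|_r .$$

The first bound in (i) also gives exponential $\beta$-mixing from any initial law with a finite first moment, because then $\sup_t\mathbb E\|X_t\|<\infty$. By (iv), Chernoff bounds for i.i.d. averages remain valid with $T$ replaced by $T/r$.

The next theorem shows that the exponent, the order of the delay in $p$, the lag, and the growth condition are all sharp.

**Theorem 3.2 (Optimality).** Let Assumption 3.1 hold and fix $\kappa\in(0,1)$.

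(i) For every $b\ge0$, some $\Psi_0$ satisfying (3.1) with $\Lambda=1$ has

$$\limsup_{j\to\infty}\ j^{-1}\log\beta(j)\ge-C\,\Gamma(\kappa,b/\sigma),$$

where $C$ depends only on $\kappa$.

(ii) Some $\Psi_0$ satisfying (3.1) with $\Lambda=1$ and $b=0$ has $\beta_p(j)=\infty$ whenever $j\ge1$ and $(p-1)\kappa^j\ge1$.

(iii) Suppose that $\Lambda=1$ or that $\mathcal Q$ has infinite rank. If $n\ge1$ and $\Lambda^2\kappa^{2n}\ge1-\kappa^2$, some $\Psi_0$ satisfying (3.1) with $b=0$ has $\|P^n\|_{2\to q}=\infty$ for all $q>2$. If the inequality is strict, one can also arrange that $\rho(n)=1$.

(iv) Suppose that $\mathcal Q$ has infinite rank, and let $\omega:[0,\infty)\to[1,\infty)$ tend to infinity. Take $b=0$ in (3.1), and replace $(\kappa,\Lambda)$ either by $(1-1/\omega(\|x\|),\,1)$ or by $(\kappa,\,\omega(\|x\|))$. In each case, some $\Psi_0$ satisfying the relaxed bounds generates a stationary, exponentially $\beta$-mixing process with $\rho(j)=1$ for all $j$.

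When $\Lambda=1$, the operators constructed for (i)–(iii) take values in the top eigenspace of $\mathcal Q$. They therefore satisfy (1.2) with $m_0=\Psi_0/\sigma^2$, so these statements are sharp already within (1.2). We do not identify the optimal exponent for $\Lambda>1$.

**Example 3.1.** Let

$$\Psi_0(x)(u)=\int_D\psi_0(u,v,x(v))\,dv, \tag{3.2}$$

with $\psi_0$ Borel. Suppose that $\|\psi_0(\cdot,v,z)\|\le\kappa|z|+b$ and $\sigma|\psi_0(\cdot,v,z)|_{\mathcal Q}\le\Lambda(\kappa|z|+b)$ for all $v,z$. Minkowski's inequality and $\int_D|x(v)|\,dv\le\|x\|$ give Assumption 3.2. No continuity in $z$ is needed, so threshold models are included. For Brownian noise on $[0,1]$, the outputs must vanish at $0$ and have one derivative in $L^2$, whereas (1.2) requires two.

### 3.2 An oracle inequality without the logarithmic loss

Fix a Borel set $S\subset\mathcal H$, possibly $\mathcal H$ itself, and put $\Psi_0^*:=\Psi_0\mathbf 1_S$. For an operator $\Psi$, let

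$$\|\Psi\|_\infty:=\sup_x\|\Psi(x)\|,\qquad R(\Psi):=\int\|\Psi(x)-\Psi_0^*(x)\|^2\,\pi(dx).$$

**Assumption 3.3.** The process is stationary. The class $\mathcal G$ consists of Borel operators that vanish outside $S$ and satisfy $\|\Psi-\Psi_0^*\|_\infty\le F$ for a constant $F>0$.

Let $\widehat\Psi_T$ be a measurable minimizer of $\sum_{t=1}^T\|X_{t+1}-\Psi(X_t)\|^2$ over $\mathcal G$. Let $\mathcal N_T$ be the smallest size of a $1/T$-net contained in $\mathcal G$, for the norm $\|\cdot\|_\infty$.

**Theorem 3.3 (Oracle inequality).** Let Assumptions 3.1–3.3 hold, and let $\varepsilon\in(0,1]$ and $z>0$. With probability at least $1-5e^{-z}$,

$$R(\widehat\Psi_T)\le(1+\varepsilon)\inf_{\Psi\in\mathcal G}R(\Psi)+C\,\frac{1+z+\log\mathcal N_T}{\varepsilon T},$$

where $C$ depends only on $(\kappa,\Lambda,b,\sigma,\tau,F)$.

The remainder in [13, Theorem 3.2], derived from exponential $\beta$-mixing, is $(\log\mathcal N_T)(\log T)/T$. Ziemann and Tu (2022) [16] avoid the cost of blocking in a different way, through a moment-equivalence condition on the hypothesis class. No such condition is needed here.

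### 3.3 Convergence rates for neural network estimators

Let $\Psi_0$ have the form (3.2), and let $S=\{x:|x(v)|\le1\text{ a.e.}\}$. Suppose that, on $D\times D\times[-1,1]$, $\psi_0=g_q\circ\dots\circ g_0$ belongs to the composition class of Schmidt-Hieber (2020) [12]. Thus each component of $g_i$ depends on at most $t_i$ variables and lies in a fixed Hölder ball of order $a_i$. Put

$$a_i^*:=a_i\prod_{l>i}(a_l\wedge1),\qquad \phi_T:=\max_iT^{-2a_i^*/(2a_i^*+t_i)}.$$

After an affine rescaling of the last input, [12, Lemma 5 and proof of Theorem 1] provides uniformly bounded classes $\mathcal F_T$ of sparse ReLU networks with

$$\inf_{\psi\in\mathcal F_T}\|\psi-\psi_0\|_\infty^2\lesssim\phi_T,\qquad \log\mathcal N(1/T,\mathcal F_T,\|\cdot\|_\infty)\lesssim T\phi_T(\log T)^3, \tag{3.3}$$

where $\mathcal N$ denotes the covering number. Let $\mathcal G$ consist of the operators $\Psi_\psi(x)=\mathbf 1_S(x)\int_D\psi(\cdot,v,x(v))\,dv$ with $\psi\in\mathcal F_T$.

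**Corollary 3.1.** In this setting, if Assumptions 3.1 and 3.2 hold and the process is stationary, then

$$\mathbb E\,R(\widehat\Psi_T)\lesssim\phi_T(\log T)^3 .$$

The logarithmic factor is the one obtained in [12] for independent data. In [13, Corollary 3.1] it is $(\log T)^4$.

## 4 Proofs

In Sections 4.1–4.3 we divide the process by $\sigma$, so that $\sigma=1$ and $\tau\ge1$. We write

$$M:=\frac{b+\tau}{1-\kappa},\qquad H:=\frac{1+\kappa}{1-\kappa}\,\frac{b^2}2 .$$

Throughout, $\xi\sim\gamma$, the variables $\zeta,\zeta_1,\zeta_2,\dots$ are standard normal, and $\bar\Phi(s):=\mathbb P(\zeta>s)$. The *overlap* of two laws is $\operatorname{ov}(\mu,\nu):=1-\|\mu-\nu\|_{\rm TV}$.

We use the following standard facts about Gaussian measures [1]. If $|h|_{\mathcal Q}<\infty$, the law $\gamma_h$ of $h+\xi$ has density $\exp(\hat h-|h|_{\mathcal Q}^2/2)$ with respect to $\gamma$. Here $\hat h(\xi)\sim N(0,|h|_{\mathcal Q}^2)$ is jointly Gaussian with $\xi$, and $\mathbb E[\hat h(\xi)\xi]=h$. Consequently, for $f\ge0$, $p>1$ and symmetric Borel sets $B$,

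$$\operatorname{ov}(\gamma_h,\gamma_{h'})=2\bar\Phi(|h-h'|_{\mathcal Q}/2), \tag{4.1}$$

$$\int f\,d\gamma_h\le\Big(\int f^p\,d\gamma_{h'}\Big)^{1/p}\exp\frac{|h-h'|_{\mathcal Q}^2}{2(p-1)}, \tag{4.2}$$

$$\gamma(h+B)\ge e^{-|h|_{\mathcal Q}^2/2}\gamma(B). \tag{4.3}$$

The density formula also shows that every $P^j(x,\cdot)$ with $j\ge1$, and any invariant law, is equivalent to $\gamma$. Hence $k_j$ exists and is almost everywhere positive. Finally, Gaussian concentration gives

$$\mathbb Ee^{s\|\xi\|}\le e^{s\tau+s^2\sigma^2/2},\qquad s\ge0. \tag{4.4}$$

### 4.1 The rate in total variation

We begin with a version of the argument of Hairer and Mattingly (2011) [6], keeping track of constants.

**Lemma 4.1.** Let $K$ be a Markov kernel on $\mathcal H$, let $V:\mathcal H\to[0,\infty)$ be Borel, and let $A>0$ and $\alpha\in(0,1]$. Suppose that $KV\le V/4+A$, and that $\operatorname{ov}(K(x,\cdot),K(y,\cdot))\ge\alpha$ whenever $V(x)+V(y)\le8A$. Then $K$ has a unique invariant law $\pi$, we have $\int V\,d\pi\le2A$, and

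$$\|K^i(x,\cdot)-\pi\|_{\rm TV}\le(2+V(x)/A)e^{-\alpha i/3}.$$

*Proof.* Put $\eta=\alpha/(2A)$, $\|\mu\|_*=\int(1+\eta V)\,d|\mu|$ and $w=\eta(V(x)+V(y))$. Then

$$\|K(x,\cdot)-K(y,\cdot)\|_*\le2\|K(x,\cdot)-K(y,\cdot)\|_{\rm TV}+w/4+\alpha .$$

The right side is at most $2-\alpha+w/4$ if $w\le4\alpha$, and at most $2+w/2$ otherwise. In both cases it is at most $(1-\alpha/3)(2+w)$.

For a nonzero signed measure $\mu=\mu_+-\mu_-$ of total mass zero, integrate this bound against $\mu_+\otimes\mu_-/\mu_+(\mathcal H)$. This gives $\|\mu K\|_*\le(1-\alpha/3)\|\mu\|_*$. The laws with finite $V$-moment form a complete metric space, so $K$ has a fixed point $\pi$ among them. The drift condition gives $\int V\,d\pi\le4A/3$. Taking $\mu=\delta_x-\pi$ proves the stated bound, which implies uniqueness among all laws. ∎

With $V(x)=\|x\|$, Assumption 3.2 gives $P^NV\le\kappa^NV+M$. If $\|x\|\le8M$, then $|\Psi_0(x)|_{\mathcal Q}\le9\Lambda M$. Overlap cannot decrease under $P$. By (4.1), Lemma 4.1 therefore applies to $P^N$ with $\alpha=2\bar\Phi(9\Lambda M)$ as soon as $\kappa^N\le1/4$. The invariant law of $P^N$ is $P$-invariant by uniqueness. We obtain $\int\|x\|\,d\pi\le M$ and, for some $C_2>0$ depending only on $(\kappa,\Lambda,b,\tau)$,

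$$\|P^j(x,\cdot)-\pi\|_{\rm TV}\le4(1+\|x\|)e^{-2C_2j}. \tag{4.5}$$

For the rest of this subsection, let $\Lambda=1$. We show that (4.5) holds with $C_2=c\,\Gamma(\kappa,b)$. The method is comparison with a scalar chain. Such comparisons are used in [4] for the distance between two trajectories. Here the scalar chain dominates the Cameron–Martin norms of both conditional means.

Let $W$ be independent of $\zeta$, with $\mathbb P(W>a)=\min\{1,16\tau^4/a^2\}$ for $a>0$. Then $\mathbb EW=8\tau^2$.

**Lemma 4.2.** If $|h|_{\mathcal Q}\le s$, then $\|h+\xi\|^2$ is stochastically dominated by $(s+\zeta)^2+W$.

*Proof.* Write $h=|h|_{\mathcal Q}\theta$ with $|\theta|_{\mathcal Q}=1$, so that $\|\theta\|\le1$. Take $\zeta=\hat\theta(\xi)$. Then $\xi'=\xi-\zeta\theta$ is independent of $\zeta$ and has covariance $\mathcal Q-\theta\otimes\theta$. In particular,

$$\operatorname{Var}\langle\xi',\theta\rangle=\langle\mathcal Q\theta,\theta\rangle-\|\theta\|^4\le1-\|\theta\|^2.$$

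Thus $\langle\xi',\theta\rangle=(1-\|\theta\|^2)^{1/2}G$, where $G$ is a centered Gaussian function of $\xi'$ with variance at most one. With $y=|h|_{\mathcal Q}+\zeta$,

$$\|h+\xi\|^2=y^2\|\theta\|^2+2y(1-\|\theta\|^2)^{1/2}G+\|\xi'\|^2\le y^2+G^2+\|\xi'\|^2 .$$

The variable $G^2+\|\xi'\|^2$ is independent of $y$ and has $L^2$ norm at most $\sqrt3(1+\tau^2)\le4\tau^2$. By Markov's inequality it is stochastically dominated by $W$. It remains to note that $|s+\zeta|$ is stochastically increasing in $s\ge0$. ∎

For $s\ge0$, let $K(s,\cdot)$ be the law of $b+\kappa\sqrt{(s+\zeta)^2+W}$. This kernel is stochastically monotone and is carried by $[b,\infty)$. Hence

$$u_j:=\sum_{i=0}^{j-1}K^i\bar\Phi$$

is nonincreasing on $[0,\infty)$, and $u_j(b)\le j\bar\Phi(b)$.

**Lemma 4.3.** If $j\bar\Phi(b)\le1/2$ and $|\Psi_0(x)|_{\mathcal Q},|\Psi_0(x')|_{\mathcal Q}\le s$, then

$$\operatorname{ov}(P^j(x,\cdot),P^j(x',\cdot))\ge u_j(s).$$

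*Proof.* The case $j=0$ is trivial. Suppose that the claim holds for $j$ and that $(j+1)\bar\Phi(b)\le1/2$. Put $\epsilon=2\bar\Phi(s)$. By (4.1), we can write

$$P(x,\cdot)=\nu+\mu,\qquad P(x',\cdot)=\nu+\mu',$$

with nonnegative measures and $\nu(\mathcal H)=\epsilon$. Let $q$ be the quantile function of $K(s,\cdot)$. Lemma 4.2 and (3.1) give

$$\mu(|\Psi_0|_{\mathcal Q}>a)\le\min\{1-\epsilon,K(s,(a,\infty))\}=\operatorname{Leb}\{v\in(\epsilon,1):q(v)>a\},$$

and the same holds for $\mu'$.

Couple the two laws of $|\Psi_0|_{\mathcal Q}$ by quantiles. Using conditional distributions, lift this to a coupling $(y,y')$ of $\mu$ and $\mu'$. Then $\max\{|\Psi_0(y)|_{\mathcal Q},|\Psi_0(y')|_{\mathcal Q}\}$ obeys the same tail bound. Convexity of total variation, the induction hypothesis and monotonicity of $u_j$ yield

$$\operatorname{ov}(P^{j+1}(x,\cdot),P^{j+1}(x',\cdot))\ge\epsilon+\int_\epsilon^1u_j(q(v))\,dv\ge\epsilon+Ku_j(s)-\epsilon u_j(b).$$

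Since $u_j(b)\le1/2$, this is at least $\bar\Phi(s)+Ku_j(s)=u_{j+1}(s)$. ∎

**Lemma 4.4.** There are $b_0,c>0$, depending only on $(\kappa,\tau)$, such that for $b\ge b_0$ and $N=\lceil b\rceil$,

$$K^{t-1}\bar\Phi(9M)\ge c\,e^{-H}/b,\qquad N<t\le2N.$$

*Proof.* Take independent copies $\zeta_i,W_i$ of $\zeta,W$. Set $y_1=z_1=9M+\zeta_1$ and

$$y_{i+1}=b+\kappa\sqrt{y_i^2+W_i}+\zeta_{i+1},\qquad z_{i+1}=b+\kappa z_i+\zeta_{i+1}.$$

The quantity to be bounded is $\mathbb P(y_t\le0)$.

We always have $y_i\ge z_i$. If $z_i\ge b/2$ for all $i<t$, then $\sqrt{y_i^2+W_i}\le y_i+W_i/b$ for those $i$, and so

$$y_t\le z_t+b^{-1}\sum_{i<t}\kappa^{t-i}W_i .$$

The sum is independent of $(z_i)$. By Markov's inequality, it is at most $a:=16\tau^2/(1-\kappa)$ with probability at least $1/2$. With $I=[-2a/b,-a/b]$, it follows that

$$\mathbb P(y_t\le0)\ge\tfrac12\,\mathbb P\big(z_t\in I,\ \min_{i<t}z_i\ge b/2\big). \tag{4.6}$$

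Put $\bar z=b/(1-\kappa)$ and $v=1/(1-\kappa^2)$, so that $H=\bar z^2/(2v)$. The sequence $(z_i)$ is Gaussian, and for $i\le t$,

$$\mathbb Ez_i=\bar z+\kappa^{i-1}(9M-\bar z)\ge\bar z,\qquad v_i:=\operatorname{Var}z_i=v(1-\kappa^{2i}),\qquad\operatorname{Cov}(z_i,z_t)=\kappa^{t-i}v_i.$$

For $t>N$ we have $\mathbb Ez_t=\bar z+O(b\kappa^b)$ and $v_t=v+O(\kappa^{2b})$. Uniformly in $w\in I$, this gives $(\mathbb Ez_t-w)^2/(2v_t)=H+O(1)$. Hence $\mathbb P(z_t\in I)\ge c\,e^{-H}/b$.

For large $b$, given $z_t=w\in I$, each $z_i$ with $i<t$ has variance at most $v$ and mean

$$\mathbb Ez_i-\kappa^{t-i}\frac{v_i}{v_t}(\mathbb Ez_t-w)\ge\bar z-\kappa(\bar z+1)\ge b-1 .$$

The conditional probability that $\min_{i<t}z_i<b/2$ is thus at most $2N\bar\Phi((b/2-1)/\sqrt v)$. This is below $1/2$ for large $b$, and (4.6) completes the proof. ∎

Enlarge $b_0$ so that $2N\bar\Phi(b)\le1/2$ and $\kappa^{2N}\le1/4$ for $b\ge b_0$. By Lemmas 4.3 and 4.4, we can apply Lemma 4.1 to $P^{2N}$ with $\alpha=cNe^{-H}/b$. This gives (4.5) with

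$$2C_2=\frac{\alpha}{6N}\ge\frac c6\,\Gamma(\kappa,b).$$

If $b<b_0$, Assumption 3.2 also holds with $b_0$ in place of $b$. The resulting exponent depends only on $(\kappa,\tau)$, and $\Gamma\le1$. After decreasing $c$, (4.5) therefore holds with $C_2=c\,\Gamma(\kappa,b)$ for every $b\ge0$.

### 4.2 Proof of Theorem 3.1

We return to general $\Lambda$ and prove (i) with the constant $C_2$ of (4.5). Part (ii) then follows from Section 4.1. Step 1 uses Wang's idea of integrating a Harnack inequality against the invariant law [15]. The growth bound takes the place of his contracting coupling.

*Step 1: a pointwise bound.* For the chain started at $X_0=x$,

$$\|X_j\|\le\kappa^j\|x\|+\sum_{i<j}\kappa^i(b+\|\xi_{j-1-i}\|).$$

By (4.4) and Chernoff's inequality, for $s\ge0$,

$$\mathbb P_x(\|X_j\|>\kappa^j\|x\|+M+s)\le e^{-(1-\kappa^2)s^2/2},\qquad \pi(\|\cdot\|>M+s)\le e^{-(1-\kappa^2)s^2/2}. \tag{4.7}$$

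The second bound follows from the first by taking $x=0$ and letting $j\to\infty$.

The ball $\{\|y\|\le2M\}$ has $\pi$-measure at least $1/2$. On it, $|\Psi_0(x)-\Psi_0(y)|_{\mathcal Q}\le\Lambda(\kappa\|x\|+4M)$. Apply (4.2) with $h=\Psi_0(x)$ and $h'=\Psi_0(y)$, take $p$th powers, and integrate over this ball. Invariance of $\pi$ gives

$$P|f|(x)\le2\|f\|_p\exp\frac{\Lambda^2(\kappa\|x\|+4M)^2}{2(p-1)}.$$

We evaluate this bound at $X_{n-1}$. By (4.7), $\kappa\|X_{n-1}\|+4M\le\kappa^n\|x\|+5M+Z$, where $Z\ge0$ and $\mathbb P_x(Z>s)\le e^{-(1-\kappa^2)s^2/2}$. For $\epsilon>0$,

$$(\kappa^n\|x\|+5M+Z)^2\le(1+\epsilon/2)\kappa^{2n}\|x\|^2+(1+2/\epsilon)(5M+Z)^2 .$$

Choose $p_\epsilon\ge4$ so large that

$$\frac{1+\epsilon/2}{p_\epsilon-1}\le\frac{1+\epsilon}{p_\epsilon},\qquad \frac{(1+2/\epsilon)\Lambda^2}{p_\epsilon-1}\le\frac{1-\kappa^2}2 .$$

Taking expectations, we obtain for all $n\ge1$

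$$P^n|f|(x)\le C_\epsilon\|f\|_{p_\epsilon}\exp\frac{(1+\epsilon)\Lambda^2\kappa^{2n}\|x\|^2}{2p_\epsilon}. \tag{4.8}$$

*Step 2: improvement of integrability.* Suppose that $(1+\epsilon)^2\Lambda^2\kappa^{2n}<1-\kappa^2$. By (4.7) and (4.8), $P^n$ is bounded from $L^{p_\epsilon}$ to $L^{(1+\epsilon)p_\epsilon}$. It is also a contraction on $L^1$ and on $L^\infty$.

Let $g:[0,1]\to[0,1]$ be the piecewise linear function with nodes

$$g(0)=0,\qquad g(1/p_\epsilon)=\frac1{(1+\epsilon)p_\epsilon},\qquad g(1)=1.$$

By the Riesz–Thorin theorem, $P^n$ is bounded from $L^{1/s}$ to $L^{1/g(s)}$ for every $s\in(0,1)$. Since $g(s)<s$ on $(0,1)$, the iterates of $g$ tend to zero there. In particular,

$$\Lambda^2\kappa^{2n}<1-\kappa^2\quad\Longrightarrow\quad\|P^n\|_{2\to q_0}<\infty\ \text{ for some }q_0>2. \tag{4.9}$$

Taking $\epsilon=1$ and the least admissible $n$, and iterating, we also find $m$ with $\|P^m\|_{4/3\to p_1}\le C$. Here and in Steps 3 and 4, all constants depend only on $(\kappa,\Lambda,b,\tau)$.

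*Step 3: proof of (i).* We have $\|P^j-\Pi\|_{\infty\to1}\le2\beta(j)\le Ce^{-2C_2j}$ and $\|P^j-\Pi\|_{2\to2}\le1$. Interpolation gives $\|P^j-\Pi\|_{4\to4/3}\le Ce^{-C_2j}$. Since $P^{j+2m}-\Pi=P^m(P^j-\Pi)P^m$ and $p_1\ge4$,

$$\|P^{j+2m}-\Pi\|_{2\to p_1}\le Ce^{-C_2j}. \tag{4.10}$$

Together with $\rho\le1$, this proves the bound for $\rho$.

For $q\ge2$, $a\in\mathbb R$ and real $f$ with $\Pi f=0$, we use the known inequality

$$\|a+f\|_q^2\le a^2+(q-1)\|f\|_q^2$$

(see [11]). To verify it for $a\ne0$, note that $t\mapsto\|a+tf\|_q^2$ has derivative zero at $0$. Its second derivative is at most $2(q-1)\|f\|_q^2$ by Hölder's inequality. Splitting a function into its mean and its centered part, we deduce that

$$(q-1)\|P^n-\Pi\|_{2\to q}^2\le1\quad\Longrightarrow\quad\|P^n\|_{2\to q}=1. \tag{4.11}$$

By (4.10) and (4.11), $\|P^{m_*}\|_{2\to4}=1$ for some constant $m_*$.

Write $s'$ for the exponent conjugate to $s$. Interpolating with $L^1$, we see that the positive operator $P^{m_*}$ is a contraction from $L^{s'}$ to $L^{(2s/3)'}$ for every $s\ge2$. Given $p\in[1,\infty)$, there is thus an integer $i\le C\log(2p)$ with $\|P^{im_*}\|_{p'\to2}\le1$.

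For $l\ge1$, put $J=l+j+2m+im_*$, so that $P^J-\Pi=P^l(P^{j+2m}-\Pi)P^{im_*}$. Duality, (4.8) with $\epsilon=1$, and (4.10) give

$$\|k_J(x,\cdot)-1\|_p=\sup_{\|f\|_{p'}\le1}|(P^J-\Pi)f(x)|\le Ce^{-C_2j}\exp\big(\Lambda^2\kappa^{2l}\|x\|^2/4\big).$$

By (4.7), the last factor has $L^p(\pi)$ norm at most $C$ when $p\Lambda^2\kappa^{2l}\le1-\kappa^2$. This holds for every $l\ge C\log(2p)$, which proves (i).

*Step 4: proof of (iv).* For $f,h\ge0$,

$$\|fP^{m_*}h\|_2\le\|f\|_4\|P^{m_*}h\|_4\le\|f\|_4\|h\|_2.$$

By induction, $\mathbb E\prod f_t(X_t)\le\prod\|f_t\|_4$ when $t$ runs through the elements of $\{1,\dots,T\}$ in one residue class modulo $m_*$. Hölder's inequality across the $m_*$ classes gives (iv) with $r=4m_*$. This is the checkerboard argument of Guerra, Rosen, and Simon (1975) [5].

*Step 5: proof of (iii).* Suppose that $\rho(n)=1$. Then there are centered functions $f_i,h_i$ of unit $L^2$ norm with $\mathbb E(f_i(X_0)-h_i(X_n))^2\to0$ for the stationary chain. Conditioning on $X_0$ gives $\|f_i-P^nh_i\|_2\to0$. By (4.9), the $f_i^2$ are therefore uniformly integrable.

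Since $k_n>0$, we have $f_i(x)-h_i(y)\to0$ in $\pi\otimes\pi$-probability. Hence $f_i(x)-f_i(x')\to0$ in $\pi\otimes\pi$-probability, and in $L^2$ by uniform integrability. But its squared $L^2$ norm equals $2$. This contradiction shows that $\rho(n)<1$.

Interpolation with (4.9) now gives $\limsup_{q\downarrow2}\|P^n-\Pi\|_{2\to q}\le\rho(n)<1$. So (4.11) applies for $q$ close to $2$. ∎

### 4.3 Proof of Theorem 3.2

Let $e$ be a unit vector with $\mathcal Qe=e$, and write $y=\langle x,e\rangle$.

*Proof of (ii).* Take $\Psi_0(x)=\kappa ye$. The stationary coordinates $y_t=\langle X_t,e\rangle$ are Gaussian with correlation $\kappa^j$ at lag $j$. Standardize them. The $p$th moment of the density of $(y_0,y_j)$ relative to the product of its marginals is a Gaussian integral whose precision along the diagonal is $p/(1+\kappa^j)-(p-1)$. It diverges when $(p-1)\kappa^j\ge1$. By conditional Jensen's inequality, $\beta_p(j)=\infty$ in that case.

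*Proof of (i).* In the linear model just considered,

$$2\beta(j)\ge\mathbb E[\operatorname{sgn}y_0\operatorname{sgn}y_j]=\frac{\arcsin\kappa^j}{\arcsin1}.$$

This proves (i) when $b$ is bounded by a constant depending on $\kappa$.

For large $b$, take $\Psi_0(x)=(\kappa y+b\operatorname{sgn}y)e$. Then $(y_t)$ is a Markov chain, whose kernel we call $K_0$. Started at $y_0>0$, it follows the recursion $z_{t+1}=\kappa z_t+b+\zeta_{t+1}$, with $z_0=y_0$, until it first leaves $(0,\infty)$. The mean and variance of $z_t$ give

$$\mathbb P(z_t\le0)\le\bar\Phi\left(\sqrt{2H\,\frac{1-\kappa^t}{1+\kappa^t}}\right).$$

This is at most $\bar\Phi(b)$ for all $t\ge1$, and at most $Ce^{-H}/b$ for $t>b$. Take $J=\lfloor c\,be^H\rfloor$, with $c=c(\kappa)$ small. For large $b$, the probability of leaving $(0,\infty)$ by time $J$ is at most $b\bar\Phi(b)+CJe^{-H}/b\le1/4$. Thus $K_0^J\operatorname{sgn}\ge1/2$ on $(0,\infty)$.

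Let $\mathcal C$ be the cone of bounded odd Borel functions that are nonnegative on $(0,\infty)$. Let $\varphi$ be the standard normal density. For $f\in\mathcal C$ and $y>0$,

$$K_0f(y)=\int_0^\infty f(z)\{\varphi(z-\kappa y-b)-\varphi(z+\kappa y+b)\}\,dz\ge0 .$$

By symmetry $K_0f$ is odd, so $K_0$ preserves $\mathcal C$. Since $K_0^J\operatorname{sgn}-\frac12\operatorname{sgn}\in\mathcal C$, induction gives $K_0^{iJ}\operatorname{sgn}-2^{-i}\operatorname{sgn}\in\mathcal C$.

The stationary law of $y$ has no atoms, and it is symmetric by uniqueness. Hence $2\beta(iJ)\ge2^{-i}$ for all $i$. The limit superior in (i) is therefore at least $-(\log2)/J\ge-C\,\Gamma(\kappa,b)$.

For (iii) and (iv), we construct rare excursions that remain identifiable for a prescribed number of steps.

**Lemma 4.5.** For $k\ge1$, let $\kappa_k\in(0,1)$, $\Lambda_k\ge1$, $n_k\ge1$, $\eta_k\in(0,1]$ and $s_k>0$ satisfy

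$$\Lambda_k^2\kappa_k^{2n_k}>\eta_k(1-\kappa_k^2).$$

Suppose that $\mathcal Q$ has infinite rank or that all $\Lambda_k=1$. Then there are disjoint Borel sets $G_k\subset\{\|x\|\ge s_k\}$ and a Borel operator $\Psi_0$ such that:

(a) $\Psi_0$ vanishes outside $\bigcup_kG_k$, and on $G_k$ it satisfies (3.1) with $(\kappa,b,\Lambda)=(\kappa_k,0,\Lambda_k)$.

(b) There is a unique invariant law $\pi$, and the stationary process is exponentially $\beta$-mixing.

(c) There are Borel sets $A_k,A_k'$ with

$$0<\pi(A_k)\to0,\qquad\inf_{x\in A_k}P^{n_k}(x,A_k')\to1,\qquad\pi(A_k')\le(1+o(1))\,\pi(A_k)^{\eta_k}.$$

*Proof.* *Construction.* Put $M_0=\mathbb Ee^{\|\xi\|}$ and $L_0=2$. We construct the sets successively and omit the index $k$ from the parameters of stage $k$. Choose $\theta\in(0,\kappa)$ and $N\ge1$ such that

$$J:=1-\theta^2+\theta^{2N}\quad\text{satisfies}\quad\eta J<\Lambda^2\theta^{2n}.$$

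Note that $J\le1$.

Next choose a unit vector $v$ with $|v|_{\mathcal Q}=\Lambda$ and $\langle v,e\rangle\le0$. If $\Lambda=1$, take $v=-e$. Otherwise, rotate $-e$ toward an eigenvector with eigenvalue in $(0,\Lambda^{-2}]$ until the Cameron–Martin norm equals $\Lambda$. Inverting $\mathcal Q$ on the span of these eigenvectors, define the continuous functional $\ell(x)=\langle\mathcal Q^{-1}v,x\rangle/\Lambda$. It satisfies

$$\ell(\xi)\sim N(0,1),\qquad\ell(v)=\Lambda,\qquad\ell(e)\le0 .$$

For a large number $L=L_k\ge L_{k-1}^2$, set

$$z_{-i}=\theta^iLe\quad(0\le i\le N),\qquad z_i=\theta^iLv\quad(1\le i\le n).$$

Let $B_i$ be the closed ball of radius $\sqrt L$ around $z_i$, and let $G_k=\bigcup_{i=-N}^nB_i$. Define

$$\Psi_0=\theta z_i\ \text{ on }B_i\ \ (i<0),\qquad\Psi_0=z_{i+1}\ \text{ on }B_i\ \ (0\le i<n),\qquad\Psi_0=0\ \text{ on }B_n.$$

For large $L$ the balls are disjoint, and the bounds in (a) hold because $\theta<\kappa$. We may also require

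$$\max\Big\{s_k,\ L_{k-1}^2,\ \frac{\log(4M_0)}{1-\kappa}\Big\}\le\|x\|<L^2\qquad\text{on }G_k,$$

which makes the sets $G_k$ disjoint. Further lower bounds on $L$ are imposed below, and none of them depends on later stages. Set $\Psi_0=0$ outside $\bigcup_kG_k$.

*Proof of (b).* On $\bigcup_kG_k$ we have $\|\Psi_0(x)\|\le\|x\|-\log(4M_0)$. Thus $V(x)=e^{\|x\|}$ satisfies $PV\le V/4+M_0$. Moreover, $|\Psi_0|_{\mathcal Q}$ is bounded on bounded sets. Lemma 4.1 and (4.1) prove (b) and give $\pi(\|\cdot\|\ge s)\le2M_0e^{-s}$. In particular, whatever choices are made after stage $k$,

$$\pi(\Psi_0=0)\ge\tfrac12,\qquad\pi\Big(\bigcup_{l>k}G_l\Big)\le2M_0e^{-L^2}. \tag{4.12}$$

*Proof of (c).* Put $\delta=1/(2kn^2)$, and take $L$ so large that $\mathbb P(\|\xi\|>\sqrt L)\le\delta$. Write $w_i=\pi(B_i)$ and $w^*=\max_{0\le i\le n}w_i$.

Consider the route $\{\Psi_0=0\}\to B_{-N}\to\dots\to B_0$. It requires the successive noises to lie in balls of radius $\sqrt L$ centered at $\theta^NLe$ and at $(1-\theta^2)\theta^{i-1}Le$ for $i=N,\dots,1$. The squared Cameron–Martin norms of these centers sum to at most $JL^2$. By (4.3) and (4.12),

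$$w_0\ge2^{-N-2}e^{-JL^2/2}. \tag{4.13}$$

For $1\le i\le n$, split $w_i=\int P(x,B_i)\,\pi(dx)$ into four parts.

- The ball $B_{i-1}$ contributes at most $w_{i-1}$.
- Each other ball $B_l$ with $0\le l<n$ sends the chain to $B_{l+1}$ with probability at least $1-\delta$. Together these balls contribute at most $n\delta w^*$.
- The later sets $G_l$, $l>k$, contribute at most $2M_0e^{-L^2}$.
- At every remaining $x$, the value $\Psi_0(x)$ is a nonnegative multiple of $e$ or one of finitely many values from earlier stages. So $\ell(\Psi_0(x))$ is bounded above independently of $L$. On $B_i$ we have $\ell\ge\Lambda\theta^nL-\|\ell\|\sqrt L$. These points therefore contribute at most $\exp\{-(\Lambda^2\theta^{2n}-o(1))L^2/2\}$ as $L\to\infty$.

Since $\eta J<\Lambda^2\theta^{2n}$ and $\eta J\le1$, (4.13) shows that the last two contributions total at most $\delta w_0^\eta$ for large $L$. Thus

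$$w_i\le w_{i-1}+n\delta w^*+\delta w_0^\eta .$$

Summing over $i$ and using $w_0\le w_0^\eta$, we get

$$w^*\le\frac{1+n\delta}{1-n^2\delta}\,w_0^\eta\le\frac{2k+1}{2k-1}\,w_0^\eta .$$

Also, $P^n(x,B_n)\ge1-n\delta$ for $x\in B_0$. Take $A_k=B_0$ and $A_k'=B_n$. The sets $A_k$ are disjoint, so $\pi(A_k)\to0$. ∎

If $\eta_k=1$ for all $k$, then (c) gives

$$\rho(n_k)\ge\operatorname{Corr}\big(\mathbf 1_{A_k}(X_0),\mathbf 1_{A_k'}(X_{n_k})\big)\ge\frac{(1-o(1))\pi(A_k)}{\sqrt{\pi(A_k)\pi(A_k')}}\ge1-o(1). \tag{4.14}$$

*Proof of (iii).* Apply Lemma 4.5 with $(\kappa_k,\Lambda_k,n_k)=(\kappa,\Lambda,n)$. Take $\eta_k=1$ if the inequality is strict, and $\eta_k=k/(k+1)$ otherwise. For $q>2$,

$$\frac{\|P^n\mathbf 1_{A_k'}\|_q}{\|\mathbf 1_{A_k'}\|_2}\ge(1-o(1))\,\pi(A_k)^{1/q-\eta_k/2}\to\infty .$$

In the strict case, (4.14) gives $\rho(n)=1$.

*Proof of (iv).* Take $n_k=k$ and $\eta_k=1$. For the first relaxation, let $\Lambda_k=1$ and choose $\kappa_k$ so close to $1$ that $\kappa_k^{2k}>1-\kappa_k^2$. Then choose $s_k$ with $1-1/\omega\ge\kappa_k$ on $[s_k,\infty)$. For the second, let $\kappa_k=\kappa$ and $\Lambda_k=\kappa^{-k}$, and choose $s_k$ with $\omega\ge\Lambda_k$ on $[s_k,\infty)$. In both cases (4.14) gives $\rho(k)\to1$. Since $\rho$ is nonincreasing, it is identically one. ∎

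### 4.4 Proofs of Theorem 3.3 and Corollary 3.1

For $\Psi\in\mathcal G$, put $\Delta=\Psi-\Psi_0^*$ and

$$\widehat R(\Psi)=\frac1T\sum_{t=1}^T\|\Delta(X_t)\|^2,\qquad Z(\Psi)=\widehat R(\Psi)-\frac2T\sum_{t=1}^T\langle\xi_t,\Delta(X_t)\rangle .$$

All candidates vanish outside $S$, so the empirical loss differs from $TZ(\Psi)$ by a term that does not depend on $\Psi$. Hence $\widehat\Psi_T$ minimizes $Z$.

Fix $\Psi$ and $a>0$, and let $\delta=\varepsilon/12$. The variable $\|\Delta(X_1)\|^2$ lies in $[0,F^2]$ and has variance at most $F^2R$. Theorem 3.1(iv) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give

$$\mathbb Ee^{sT(\widehat R-R)}\le e^{Trs^2F^2R},\qquad|s|\le1/(rF^2).$$

Taking $s=\pm\delta/(rF^2)$, we find that with probability at least $1-2e^{-a}$,

$$|\widehat R-R|\le\delta R+\frac{rF^2a}{\delta T}.$$

Given $X_1,\dots,X_t$, the variable $\langle\xi_t,\Delta(X_t)\rangle$ is centered Gaussian with variance at most $\sigma^2\|\Delta(X_t)\|^2$. Therefore

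$$\mathbb E\exp\Big\{s\sum_{t=1}^T\langle\xi_t,\Delta(X_t)\rangle-\tfrac12s^2\sigma^2T\widehat R\Big\}\le1.$$

Taking $s=\pm\delta/\sigma^2$ gives $|Z-\widehat R|\le\delta\widehat R+2\sigma^2a/(\delta T)$ with probability at least $1-2e^{-a}$. On the intersection of the two events,

$$|Z-R|\le3\delta R+\frac{2(rF^2+\sigma^2)a}{\delta T}. \tag{4.15}$$

Apply (4.15) to every element of a minimal $1/T$-net, with $a=z+\log\mathcal N_T$. Put $\bar\xi=T^{-1}\sum_t\|\xi_t\|$. Replacing an operator by a net point within distance $1/T$ changes $R$ by at most $2F/T$ and $Z$ by at most $2(F+\bar\xi)/T$. By (4.4), $\bar\xi\le\tau+\sigma\sqrt{2z}$ with probability at least $1-e^{-z}$. Hence, with probability at least $1-5e^{-z}$,

$$|Z(\Psi)-R(\Psi)|\le\frac\varepsilon4R(\Psi)+C\,\frac{1+z+\log\mathcal N_T}{\varepsilon T}\qquad\text{for all }\Psi\in\mathcal G.$$

Theorem 3.3 follows from $Z(\widehat\Psi_T)\le Z(\Psi)$ and $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$.

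For Corollary 3.1, note that $\Psi_0^*=\Psi_{\psi_0}$ and $\|\Psi_\psi-\Psi_{\psi'}\|_\infty\le\|\psi-\psi'\|_\infty$. Thus Assumption 3.3 holds with $F$ independent of $T$, and the bounds (3.3) pass to $\mathcal G$. Take $\varepsilon=1$ in Theorem 3.3 and integrate the tail bound over $z$. ∎
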